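# How Many Age Thresholds Does a Finite-Battery Energy Harvesting Source Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a source that harvests Poisson energy into a battery of $B$ units and whose updates are delivered instantly and without loss. Its Age of Information is minimized by keeping one age threshold per battery level. We determine what is lost, as $B\to\infty$, when the thresholds may take only $K$ distinct values. At unit harvesting rate, the least excess of the average age over the infinite-battery value $1/2$ has order $1/B$ for $K=1$. For fixed $k\ge1$, it is asymptotic to $(\ln_k B)^2/(2B^2)$ when $K=2k$ and to $2\ln_k B/B^2$ when $K=2k+1$, where $\ln_k$ is the $k$-fold iterated logarithm. The excess is within a constant factor of that of the best online policy if and only if $K\ge2\log^*B-O(1)$. It is asymptotic to that optimum if and only if $K-2\log^*B\to\infty$. The lower bounds cover all threshold policies, monotone or not, and the upper bounds come from explicit monotone policies.

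**Index Terms:** Age of Information; energy harvesting; threshold policy; battery capacity; quantized control; iterated logarithm

## I. Introduction

The Age of Information (AoI) [1] describes how stale a destination's knowledge of a source is. If the freshest update received by time $t$ was generated at time $u(t)$, the age is

$$\Delta(t)=t-u(t). \tag{1}$$

Age minimization with harvested energy was first formulated in [2], [3]. For Poisson energy arrivals, the unit and infinite batteries were treated in [4], [5]. At unit rate, an infinite battery gives average age $1/2$.

General battery sizes were settled by Bacinoglu, Sun, Uysal-Biyikoglu and Mutlu [6] (see also [8]), and independently by Arafa, Yang, Ulukus and Poor [7]. An optimal source updates once the age reaches a threshold $\tau_\ell$ that is non-increasing in the battery level $\ell$. The last threshold $\tau_B$ equals the minimum average age.

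Each optimal policy tabulated in [6] uses $B$ different values. This raises the question of how many of them matter. A monotone policy with $K$ values needs only $K$ timer settings and a gauge that distinguishes $K$ zones of a non-empty battery. Imperfect battery readings are a recognized constraint on harvesting devices [9].

The closest result we know is that of Wu, Yang and Wu [5]. Their policy lengthens the update interval below half charge and shortens it above, and has excess age $O((\ln B)^2/B^2)$. Srivastava and Koksal [10] obtained the same order for utility maximization with two power levels, adapting a buffer control scheme from lossy compression [11]. Two-level and fully dynamic controls have also been compared in pricing and queueing [12]–[14]. We know of no result, for the age problem or for these related ones, that gives the large-capacity loss for each number of levels.

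For the model of [6] and $B\to\infty$, this paper makes the following contributions:

- For each fixed $K\ge2$, the least excess age of a policy with $K$ distinct thresholds is found, including its leading constant. Two thresholds cannot improve on the order in [5]. Three thresholds improve it by a factor $\ln B$, and every further threshold improves the order again.
- The number of thresholds needed to match the best online policy is shown to be $2\log^*B$, in the precise sense of Theorem 2.
- For fixed $K\ge2$, requiring $\tau_B$ to equal the average age, as it does at the unrestricted optimum, is shown to increase the excess age by an unbounded factor.

The proofs reduce the design of thresholds to the minimization of an integral. An integral equation of this type gives the optimal cost in the Brownian drift control problem of Ata, Harrison and Shepp [15]. Our work consists of proving matching bounds directly for the Poisson system and then optimizing over the set of actions.

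The constant $\pi^2$ in the unrestricted benchmark is familiar from confining a Brownian motion at quadratic cost [16]. We derive it here because Theorem 2 needs it. The rate $1/j^2$ in that theorem is the usual one of high-resolution quantization [17].

## II. System Model

Energy units arrive as a Poisson process and are stored in a battery of integer capacity $B\ge2$. A unit that finds the battery full is wasted. An update uses one unit and resets the age to zero at once. The age and the battery level start at zero.

We take the arrival rate to be $1$. For rate $\mu_H$, divide all ages and thresholds by $\mu_H$. The average age and the *excess age* of a policy are

$$\bar\Delta=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Delta(t)\,dt,\qquad G=\bar\Delta-\tfrac12 . \tag{2}$$

**Definition 1.** A *threshold policy* is a vector $\tau\in[0,\infty)^B$, with $\tau_0=\infty$. It updates as soon as the age is at least $\tau_\ell$, where $\ell$ is the current battery level. It is *monotone* if $\tau_1\ge\dots\ge\tau_B$. Its *offset set* is $\{\tau_\ell-1:1\le\ell\le B\}$.

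**Definition 2.** $G_K(B)$ is the infimum of $G$ over threshold policies for which $\tau_1,\dots,\tau_B$ take at most $K$ distinct values. $G_*(B)$ is the infimum of $G$ over all online policies, that is, those that use only past and present arrivals.

We use one earlier result: some monotone threshold policy is optimal among all online policies ([6, Theorem 2], [8, Theorem 2], [7]). Hence $G_*(B)=G_B(B)$.

Fix a threshold policy, and suppose an update has just left $j\in\{0,\dots,B-1\}$ units in the battery. Let $N(t)$ count the arrivals in the next $t$ time units, and let $Y$ be the time of the first one. The inter-update time $X$, the wasted energy $W$ and the next post-update level $J'$ are

$$X=\inf\{t\ge0:t\ge\tau_{\min(j+N(t),B)}\},\quad W=(j+A-B)^+,\quad J'=j+A-W-1, \tag{3}$$

where $A=N(X)$. The time $X$ is either a threshold or an arrival instant. With $\tau_{\min}$ and $\tau_{\max}$ the extremes of $\tau_1,\dots,\tau_B$,

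$$\begin{aligned}\tau_{\min}&\le X\le\tau_{\max}&&(j\ge1),\\ \max(Y,\tau_{\min})&\le X\le\max(Y,\tau_{\max})&&(j=0).\end{aligned} \tag{4}$$

The post-update levels form a finite Markov chain in which $0$ is reachable from every state, so the stationary law is unique. We write $\mathbb E_j$ for expectation from level $j$. Applied to the variables in (3), $\mathbb E$ denotes expectation from the stationary law. Put $\xi=X-1$.

Finally, $\ln_0x=x$, $\ln_{k+1}x=\ln\ln_kx$, and $\log^*x=\min\{k\ge0:\ln_kx\le1\}$.

## III. Main Results

We begin with a fixed number of thresholds.

**Theorem 1.** *As $B\to\infty$, $G_1(B)=\Theta(1/B)$, and for each fixed $k\ge1$,*

$$G_{2k}(B)\sim\frac{(\ln_kB)^2}{2B^2},\qquad G_{2k+1}(B)\sim\frac{2\ln_kB}{B^2}. \tag{5}$$

The full-battery identity of [6, Theorem 3] does not survive a limit on the number of thresholds.

**Corollary 1.** *Fix $K\ge2$. For any sequence of policies with $B\to\infty$, at most $K$ distinct thresholds and $\tau_B=\bar\Delta$, we have $G/G_K(B)\to\infty$.*

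Next, we let the number of thresholds grow with the battery.

**Theorem 2.** *We have $B^2G_*(B)\to\pi^2/2$. There are absolute constants $c,C>0$ such that, for each fixed integer $j\ge1$ and $K=2\log^*B+j$,*

$$1+\frac c{j^2}\le\liminf_{B\to\infty}\frac{G_K(B)}{G_*(B)}\le\limsup_{B\to\infty}\frac{G_K(B)}{G_*(B)}\le1+\frac C{j^2}. \tag{6}$$

*For any sequence of positive integers $K=K(B)$, as $B\to\infty$:*

1. *$G_K(B)/G_*(B)$ is bounded if and only if $K-2\log^*B$ is bounded below.*
2. *$G_K(B)/G_*(B)\to1$ if and only if $K-2\log^*B\to+\infty$.*

All upper bounds are obtained with monotone policies, so both theorems also hold within that class.

The theorems follow from five lemmas. The first separates the excess age into irregular spacing and wasted energy.

**Lemma 1.** *For a threshold policy, let $r=\mathbb E[\xi^2+W]$. Then $r/(1+r)\le2G\le r$. For any function $f$ of the level,*

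$$\min_jQ_f(j)\le r\le\max_jQ_f(j),\qquad Q_f(j):=\mathbb E_j[\xi^2+W+f(J')-f(j)].$$

For a finite non-empty set $S\subset\mathbb R$ and $\gamma>0$, let $d_S(x)$ be the distance from $x$ to $S$, and put

$$D(x)=\gamma+x^2-d_S(x)^2=\gamma+\max_{s\in S}(2sx-s^2). \tag{7}$$

This function is convex and piecewise linear. Its slope at $x$ is twice the point of $S$ nearest to $x$. Define

$$\Phi(S,\gamma,\Lambda)=\int_{-\Lambda}^{\Lambda}\frac{dx}{D(x)} \tag{8}$$

if $D>0$ on $[-\Lambda,\Lambda]$, and $\Phi=\infty$ otherwise. Informally, $\Phi$ is the battery capacity that the offsets $S$ need in order to achieve $r\le\gamma$. The next two lemmas make this precise.

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there is $\eta>0$ such that the following holds for all $B$. If $S\subset[-\eta,\eta]$, $\gamma\le\eta$ and $\Phi(S,\gamma,2)\le(1-\varepsilon)(B-1)$, then some monotone policy with offsets in $S$ has $r\le\gamma$.*

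**Lemma 3.** *For every $\varepsilon\in(0,1)$ there are $\rho_0\in(0,1/4]$ and $m\ge1$ such that the following holds for all $B$ and every threshold policy, with offset set $S$. If $0<\rho\le\rho_0$, $\gamma\le\rho^2$ and $\Phi(S,\gamma,\rho)>(1+\varepsilon)(B+m)$, then*

$$r\ge\gamma-2\min\{2\rho,\operatorname{diam}S\}^3 .$$

What remains is deterministic. The integral $\Phi$ is non-decreasing in $\Lambda$, and it does not increase when $\gamma$ or $S$ is enlarged. For $\lambda>0$,

$$\Phi(\lambda S,\lambda^2\gamma,\lambda\Lambda)=\Phi(S,\gamma,\Lambda)/\lambda. \tag{9}$$

Call $(S,\gamma)$ *$\Lambda$-feasible* if $\Phi(S,\gamma,\Lambda)\le1$. By (9), if $\Phi(S,\gamma,\Lambda)\le\lambda$ with $\lambda\ge1$, then $(\lambda S,\lambda^2\gamma)$ is $\Lambda$-feasible. We call this *rescaling by $\lambda$*.

Let $g_K(\Lambda)$ be the infimum of $\gamma$ over $\Lambda$-feasible pairs with $|S|\le K$. Then

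$$\frac{\pi^2}{(1+2/\Lambda)^2}\le g_K(\Lambda)\le g_1(\Lambda)=2\Lambda. \tag{10}$$

The lower bound holds because $D(x)\le\gamma+x^2$ gives $\Phi\ge\pi/\sqrt\gamma-2/\Lambda$. For $|S|=1$, the function $D$ is affine with $D(0)\le\gamma$. Jensen's inequality then gives $\Phi\ge2\Lambda/\gamma$, with equality for $S=\{0\}$.

**Lemma 4.** *For fixed $k\ge1$, as $\Lambda\to\infty$,*

$$g_{2k}(\Lambda)\sim(\ln_k\Lambda)^2,\qquad g_{2k+1}(\Lambda)\sim4\ln_k\Lambda .$$

*These asymptotics are attained by sets whose points are $O((\ln\Lambda)^2)$.*

**Lemma 5.** *There are absolute constants $c,C>0$ such that the following hold for $\Lambda\ge64$.*

- *(a) If $\Gamma\ge16$ and $g_K(\Lambda)<\Gamma$, then $K\ge2\log^*\Lambda-2\log^*(16\sqrt\Gamma)-1$.*
- *(b) If $K\le2\log^*\Lambda+j$ with $j\ge1$, then $\pi/\sqrt{g_K(\Lambda)}\le1+2/\Lambda-c/j^2$.*
- *(c) For each integer $i\ge0$ there is $\Gamma_i$ such that, for all large $\Lambda$, some $\Lambda$-feasible pair has $|S|\le2\log^*\Lambda-i$ and $\gamma\le\Gamma_i$.*
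- *(d) For each integer $n\ge20$, some $\Lambda$-feasible pair has $|S|\le2\log^*\Lambda+2n$ and $\sqrt\gamma\le\pi+C/n^2$.*

*For fixed $i$ or $n$, the points of $S$ in (c) and (d) are $O((\ln\Lambda)^3)$.*

## IV. Explicit Policies

Table I lists the policies that the proofs produce for $K=2,\dots,5$. The share of battery levels assigned to an offset is the part of the integral (8) on which that offset is the nearest one.

**Table I.** Asymptotically optimal policies, listed from low to high charge. Here $L_1=\ln B$ and $L_2=\ln\ln B$. Entries hold up to factors $1+o(1)$.

| $K$ | Values of $B(\tau_\ell-1)$ | Shares of battery levels | $B^2G$ |
|---|---|---|---|
| 2 | $L_1,\ -L_1$ | $\frac12,\ \frac12$ | $L_1^2/2$ |
| 3 | $2L_1,\ 0,\ -2L_1$ | $\frac14,\ \frac12,\ \frac14$ | $2L_1$ |
| 4 | $L_1L_2,\ L_2,\ -L_2,\ -L_1L_2$ | $o(1),\ \frac12,\ \frac12,\ o(1)$ | $L_2^2/2$ |
| 5 | $L_1L_2,\ 2L_2,\ 0,\ -2L_2,\ -L_1L_2$ | $o(1),\ \frac14,\ \frac12,\ \frac14,\ o(1)$ | $2L_2$ |

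When $K$ is odd, one threshold is spent on exactly periodic updating in the middle half of the battery. Each additional pair of thresholds guards the two ends and applies one more logarithm. Iterated logarithms grow very slowly, so the table should not be read as a numerical approximation for small batteries.

## V. Conclusion

We measured the value of distinct age thresholds for a large battery charged by Poisson arrivals. No fixed number of thresholds achieves the optimal order $1/B^2$, and the loss follows the hierarchy (5). Up to an additive constant, $2\log^*B$ thresholds are necessary and sufficient for that order. With $j$ more, the limiting relative loss has order $1/j^2$.

## Appendix

### A. The Proof of Theorem 1

We first transfer bounds on $g_K$ to the battery problem.

*Upper transfer.* Let $(S,\Gamma)$ be $2B$-feasible, with $\max_{s\in S}|s|=o(B)$ and $\Gamma=o(B^2)$. Fix $\varepsilon$ and put $b=(1-\varepsilon)(B-1)$. By (9),

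$$\Phi(S/b,\Gamma/b^2,2)=b\,\Phi(S,\Gamma,2b)\le b .$$

For large $B$, Lemmas 1 and 2 give a monotone policy with at most $|S|$ distinct thresholds and $2G\le\Gamma/b^2$. Since $\varepsilon$ is arbitrary, such policies achieve

$$2B^2G\le(1+o(1))\,\Gamma . \tag{11}$$

*Lower transfer.* Fix $\varepsilon$, take $\rho_0$ and $m$ from Lemma 3, and now put $b=(1+\varepsilon)(B+m)$. Let $2/b\le\rho\le\rho_0$ and $K\ge1$. Suppose the offset set $S$ of a policy has at most $K$ points in $[-3\rho,3\rho]$. We claim that

$$b^2r\ge g_K(b\rho)-2b^2\min\{2\rho,\operatorname{diam}S\}^3. \tag{12}$$

Take any $0<\gamma<g_K(b\rho)/b^2$. By (10), $\gamma<\rho^2$. Suppose that $\Phi(S,\gamma,\rho)\le b$. Then $D>0$ on $[-\rho,\rho]$, so $d_S<\sqrt2\rho$ there. Hence $S'=S\cap[-3\rho,3\rho]$ is non-empty and gives the same $D$ on $[-\rho,\rho]$.

By (9), $(bS',b^2\gamma)$ is then $b\rho$-feasible, contrary to the choice of $\gamma$. So $\Phi(S,\gamma,\rho)>b$, and Lemma 3 yields (12).

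Now take $\rho=B^{-3/4}$. The last term of (12) is $O(B^{-1/4})$. By (10), $2\le g_K(B^{1/4})\le2B^{1/4}$ for large $B$. Using $2G\ge r/(1+r)$ and letting $\varepsilon\to0$, we obtain

$$2B^2G\ge(1-o(1))\,g_K(B^{1/4}). \tag{13}$$

This holds uniformly over $K\ge1$ and over policies with at most $K$ offsets in the window $I_B=[-3B^{-3/4},3B^{-3/4}]$.

*Completing the proof.* The upper bounds in the theorem follow from (10), (11) and Lemma 4. The lower bounds split into three cases.

- For $K\ge4$, use (13) and Lemma 4, since $\ln_k(B^{1/4})\sim\ln_kB$ for $k\ge2$.
- For $K=1$, we have $\operatorname{diam}S=0$, so (12) with $\rho=\rho_0$ gives $r\ge2\rho_0/b$.
- For $K\in\{2,3\}$, suppose first that $S\subset I_B$. Then (12) with $\rho=\rho_0$ gives $b^2r\ge g_K(b\rho_0)-o(1)$, and $\ln(b\rho_0)\sim\ln B$. Letting $\varepsilon\to0$ gives the claimed bound. If $S\not\subset I_B$, then (13) applies with $K-1$. Its right side has order $B^{1/4}$ for $K=2$ and $(\ln B)^2$ for $K=3$, which exceeds the claimed bound. ∎

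### B. The Proof of Corollary 1

Since $G_K(B)\to0$, it suffices to consider policies with $G<1/4$. For these, $\tau_B=\bar\Delta<3/4$, so one offset lies outside $I_B$ when $B$ is large. Thus (13) applies with $K-1$. By (10), Lemma 4 and Theorem 1, $g_{K-1}(B^{1/4})/(B^2G_K(B))\to\infty$. ∎

### C. The Proof of Theorem 2

For large $B$,

$$\log^*B-1\le\log^*(B^{1/4})\le\log^*(2B)\le\log^*B+1 .$$

Since $G_*=G_B$, (13) and (10) give $\liminf2B^2G_*\ge\pi^2$.

Let $K=2\log^*B+j$. For $j\ge42$, apply (11) to the pair in Lemma 5(d), with $\Lambda=2B$ and $n=\lfloor j/2\rfloor-1$. This gives

$$\limsup2B^2G_K\le\pi^2(1+C'/j^2).$$

By Lemma 5(c) with $i=2$, the same bound holds for $1\le j<42$ after $C'$ is enlarged. Since $G_*\le G_K$, letting $j\to\infty$ shows that $2B^2G_*\to\pi^2$. The upper bound in (6) follows.

The lower bound in (6) follows from (13) and Lemma 5(b), applied with $\Lambda=B^{1/4}$ and $j+2$.

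For statement 1, suppose that $K-2\log^*B$ is bounded below. Then Lemma 5(c) and (11) bound $B^2G_K$. Conversely, if $B^2G_K$ is bounded, so is $g_K(B^{1/4})$ by (13). Lemma 5(a) then gives $K\ge2\log^*B-O(1)$.

Statement 2 follows from (6), because $G_K$ is non-increasing in $K$. If $K-2\log^*B\to\infty$, the upper bound applies for every $j$. Otherwise, the lower bound applies along a subsequence for some fixed $j$. ∎

### D. The Proof of Lemma 1

Updates that empty the battery are regeneration times. By (4) and the finiteness of the chain, cycle lengths have finite second moments. The renewal-reward theorem gives $\bar\Delta=\mathbb EX^2/(2\mathbb EX)$.

Optional stopping gives $\mathbb E_jA=\mathbb E_jX$. Stationarity in (3) then gives $\mathbb EX=1+\mathbb EW$. Hence

$$2G=\frac{\mathbb EX^2-\mathbb EX}{\mathbb EX}=\frac{\mathbb E\xi^2+\mathbb EX-1}{\mathbb EX}=\frac r{1+\mathbb EW}.$$

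Since $0\le\mathbb EW\le r$, the first claim follows. The second holds because $r$ is the stationary average of $Q_f$. ∎

The next two proofs use the same form of test function. Given a continuous non-increasing $y$ on $[0,\infty)$, write $y_j=y(j)$ and set

$$f(u)=-2\int_0^uy(v)\,dv,\qquad \varphi_j(n)=f(j+n)-f(j)-nf'(j).$$

The function $f$ is convex, so $\varphi_j\ge0$. Since $J'+W=j+A-1$ and $\mathbb E_j[A-1]=\mathbb E_j\xi$,

$$Q_f(j)=\mathbb E_j(\xi-y_j)^2-y_j^2+\mathbb E_j\varphi_j(A-1)+\mathbb E_j\big[W-f(J'+W)+f(J')\big]. \tag{14}$$

The functions $f$ used below grow at most exponentially, so all these expectations are finite.

### E. The Proof of Lemma 2

Take $\eta<1$, and let $y$ solve

$$y'=-(1-\varepsilon)D(y),\qquad y(0)=2 .$$

Because $D$ is $2\eta$-Lipschitz and $D(2)>0$, the solution is global and never reaches a zero of $D$. Thus $y$ is decreasing. The hypothesis on $\Phi$ gives $y(u)\le-2$ for $u\ge B-1$.

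Let $s_\ell$ be the point of $S$ nearest to $y_\ell$, with ties broken upward, and set $\tau_\ell=1+s_\ell$. This policy is monotone. By Lemma 1, it suffices to show that $Q_f(j)\le\gamma$ for all $j$.

If $W>0$, then $J'=B-1$, and $f'\ge4$ beyond that point. So the last term of (14) is non-positive. Also $f''=2(1-\varepsilon)D(y)$, and $\ln f''$ is $2\eta$-Lipschitz. Therefore

$$\varphi_j(n)\le(1-\varepsilon)D(y_j)\,n^2e^{2\eta|n|},\qquad y_j-y_{j+A}\le D(y_j)\,Ae^{2\eta A}.$$

*Case $j\ge1$.* Let $\ell=\min(j+A,B)$ be the level at which the update occurs. Monotonicity gives $s_\ell\le\xi\le s_j$. Since $s_j$ is nearest to $y_j$, we get $(\xi-y_j)^2\le(s_\ell-y_j)^2$. Since $s_\ell$ is nearest to $y_\ell$,

$$(s_\ell-y_j)^2-(s_j-y_j)^2\le2(s_j-s_\ell)(y_j-y_\ell)\le4\eta D(y_j)Ae^{2\eta A}.$$

By (7), $(s_j-y_j)^2-y_j^2=\gamma-D(y_j)$. Substituting in (14),

$$Q_f(j)\le\gamma-D(y_j)+D(y_j)\,\mathbb E_j\!\left[4\eta Ae^{2\eta A}+(1-\varepsilon)(A-1)^2e^{2\eta|A-1|}\right].$$

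We have $N(1-\eta)\le A\le N(1+\eta)$. By dominated convergence, as $\eta\to0$ the expectation tends to $(1-\varepsilon)\operatorname{Var}N(1)=1-\varepsilon$, uniformly in $j$, $B$ and the policy. Hence $Q_f(j)\le\gamma$ for small $\eta$.

*Case $j=0$.* By (4), $|\xi-(Y-1)^+|\le\eta$ and $1\le A\le1+N(2)$. The first two moments of $(Y-1)^+$ are $1/e$ and $2/e$. Also $D(y_0)=D(2)\le5\eta$. Thus

$$Q_f(0)\le\mathbb E_0[\xi^2-4\xi]+O(\eta)=-2/e+O(\eta),$$

which is negative for small $\eta$. ∎

### F. The Proof of Lemma 3

Let $\sigma_m=\mathbb E[(N(1)-1)^2\,\mathbf 1\{N(1)-1\le m\}]$, which tends to $1$ as $m\to\infty$. Choose an integer $m\ge1$, and then $\rho_0\le1/4$, so that

$$(1+\varepsilon)\,e^{-10\rho_0m}\,(\sigma_m-3m^2\rho_0)\ge1. \tag{15}$$

We define $y$ in one of two ways.

- If $D(x_0)\le0$ for some $x_0\in[-\rho,\rho]$, let $y\equiv x_0$.
- Otherwise, let $y(0)=\rho$ and $y'=-(1+\varepsilon)D(y)$ on $[0,B+m]$, and keep $y$ constant afterwards. The hypothesis on $\Phi$ keeps $y$ in $[-\rho,\rho]$.

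In both cases $|f'|\le2\rho\le1$, so the last term of (14) is non-negative. Fix $j$ and put $V=\mathbb E_j(\xi-y_j)^2$. Then

$$Q_f(j)\ge V-y_j^2+\mathbb E_j\varphi_j(A-1). \tag{16}$$

If $V\ge\gamma+y_j^2$, this gives $Q_f(j)\ge\gamma$. That is always the case for $j=0$, where $X\ge Y$ implies

$$V\ge\mathbb E\big[((Y-1-\rho)^+)^2\big]=2e^{-1-\rho}>2\rho^2 .$$

So assume $j\ge1$ and $V<\gamma+y_j^2\le2\rho^2$.

*Step 1: $\mathbb E_j\varphi_j(A-1)\ge D(y_j)^+$.* This is trivial for the first definition of $y$. For the second, $D>0$ on $[-\rho,\rho]$ gives $d_S<\sqrt2\rho$ there, and hence $|D'|\le2(1+\sqrt2)\rho\le5\rho$. So $\ln f''$ is $10\rho$-Lipschitz on $[0,B+m]$, and

$$\varphi_j(n)\ge(1+\varepsilon)D(y_j)\,e^{-10\rho m}\,n^2\qquad(-1\le n\le m).$$

Optional stopping at $\max(X,1)$ and $\min(X,1)$ gives

$$\Pr\nolimits_j(A\ne N(1))\le\mathbb E_j|N(X)-N(1)|=\mathbb E_j|\xi|\le|y_j|+\sqrt V\le3\rho .$$

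Hence $\mathbb E_j[(A-1)^2\mathbf 1\{A-1\le m\}]\ge\sigma_m-3m^2\rho$. Together with (15), this proves Step 1.

*Step 2: updates between thresholds.* Put $t=\min\{d_S(y_j),(\gamma+y_j^2)^{1/2}\}$, so that $D(y_j)^+=\gamma+y_j^2-t^2$. By (16) and Step 1,

$$Q_f(j)\ge\gamma+V-t^2 .$$

If $y_j$ lies outside the convex hull of $S$, then (4) gives $V\ge t^2$.

Otherwise, $t\le\min\{2\rho,\operatorname{diam}S\}$. On the event $|\xi-y_j|<t$, the time $X$ is not a threshold, so it is an arrival instant in a fixed interval of length $2t$. This event has probability at most $2t$. Hence $V\ge t^2-2t^3$.

In all cases $Q_f(j)\ge\gamma-2\min\{2\rho,\operatorname{diam}S\}^3$, and Lemma 1 completes the proof. ∎

### G. The Proof of Lemma 4

Write $L=\ln\Lambda$. We use two operations on $S$, which also serve in the next proof.

*Adding a point.* If $a\in S$ and $0<a\le a'$, then $D(x)\ge2ax-a^2\ge ax$ for $x\ge a$. Hence

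$$\int_a^{a'}\frac{dx}{D(x)}\le\frac1a\ln\frac{a'}a . \tag{17}$$

The mirror statement holds for $-a\in S$.

*Removing the extreme points.*

**Lemma 6.** *Let $(S,\gamma)$ be $\Lambda$-feasible with $\sqrt\gamma\le L/8$. Then $\max S\ge L/4$, $\min S\le-L/4$, and $S$ has a point of modulus less than $\sqrt\gamma$. Removing the two extreme points leaves $d_S$ unchanged on $[-L/16,L/16]$. In particular, the remaining pair is $(L/16)$-feasible.*

*Proof.* Put $a=L/4$. If $\max S<a$, then $D(x)\le\gamma+2ax\le3ax$ on $[a,\Lambda]$. This gives $\Phi\ge(4a-\ln a)/(3a)>1$, a contradiction. The bound on $\min S$ is symmetric.

Since $D(0)>0$, some $s_0\in S$ has $|s_0|<\sqrt\gamma\le a/2$. Every $x$ with $|x|\le a/4$ is closer to $s_0$ than to either extreme point. ∎

In the rest of this proof, $\Lambda$ is large.

*The case $K=2$.* For $S=\{\pm L\}$ and $\gamma=L^2+4L$, we have $D(x)=4L+2L|x|$. Thus $\Phi=L^{-1}\ln(1+\Lambda/2)\le1$.

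Conversely, let $(S,\gamma)$ be $\Lambda$-feasible with $|S|\le2$ and $\gamma\le L^2$. The set $S$ has a point of each sign, since otherwise $D\le\gamma$ on half the range and $\Phi\ge\Lambda/\gamma>1$. By symmetry, take $S=\{-p,q\}$ with $0<p\le q$.

The kink of $D$ is at $x_0=(q-p)/2$, and $D\le\gamma$ on $[0,x_0]$. Feasibility forces $x_0\le\gamma$, and then $0<D(x_0)=\gamma-pq\le L^2$. Integrating the two linear pieces gives

$$1\ge h(p)+h(q),\qquad h(s)=\frac1{2s}\ln\Big(1+\frac{s\Lambda}{L^2}\Big).$$

The function $h$ is decreasing and $h(1)>1$, so $p,q>1$. Therefore

$$1\ge(L-2\ln L)\Big(\frac1{2p}+\frac1{2q}\Big)\ge\frac{L-2\ln L}{\sqrt{pq}}>\frac{L-2\ln L}{\sqrt\gamma}.$$

This proves $g_2(\Lambda)\sim L^2$.

*The case $K=3$.* For $S=\{0,\pm2L\}$ and $\gamma=4L$,

$$\Phi=\frac12+\frac1{2L}\ln(1+\Lambda-L)\le1 .$$

Conversely, let $(S,\gamma)$ be $\Lambda$-feasible with $|S|\le3$ and $\gamma\le4L$. By Lemma 6 and symmetry, $S=\{-p,v,q\}$ with $p,q\ge L/4$ and $0\le v<\sqrt\gamma$. The kinks of $D$ are at $x_-=(v-p)/2$ and $x_+=(v+q)/2$, where

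$$D(x_-)=\gamma-vp,\qquad D(x_+)=\gamma+vq .$$

Since $D\le\gamma$ on $[x_-,0]$, feasibility gives $|x_-|\le\gamma$. Then $D(x_-)>0$ gives $v<16$. So $D(x)\le\gamma+32x$ on $[0,x_+]$, and feasibility gives $x_+\le e^{32}\gamma$.

Consequently $D(x_\pm)=O(L)$, while $D(\pm\Lambda)\ge\Lambda$. The two outer pieces therefore contribute to $\Phi$ at least

$$w_1=\frac{L'}{2p}\quad\text{and}\quad w_2=\frac{L'}{2q},\qquad\text{where }L'=L-O(\ln L).$$

Let $w$ be the contribution of the middle piece. Since $w+w_1+w_2\le1$, we have $4w(w_1+w_2)\le1$.

If $v=0$, then

$$\gamma=\frac{p+q}{2w}=\frac{L'}{4w}\Big(\frac1{w_1}+\frac1{w_2}\Big)\ge\frac{L'}{w(w_1+w_2)}\ge4L'.$$

If $v>0$, put $t=2vw$. Integrating the middle piece gives $e^t=(\gamma+vq)/(\gamma-vp)$. By the Cauchy–Schwarz inequality,

$$\gamma(e^t-1)=v(q+e^tp)=\frac{tL'}{4w}\Big(\frac1{w_2}+\frac{e^t}{w_1}\Big)\ge tL'(1+e^{t/2})^2 .$$

Hence $\gamma\ge L'\,t\coth(t/4)\ge4L'$. This proves $g_3(\Lambda)\sim4L$.

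*From $K$ to $K+2$.* For $K\ge2$,

$$\min\{L^2/64,\ g_K(L/16)\}\le g_{K+2}(\Lambda)\le\Big(1+\frac2{\ln L}\Big)^2g_K(L\ln L). \tag{18}$$

The left inequality follows from Lemma 6. For the right one, take an $a$-feasible pair with $a=L\ln L$ and add the points $\pm a$. By (17), the integral over $[-\Lambda,\Lambda]$ is at most $1+2/\ln L$. Rescale by this number.

For $k\ge1$, both $\ln_k(L/16)$ and $\ln_k(L\ln L)$ are asymptotic to $\ln_{k+1}\Lambda$. The asymptotics in the lemma now follow from (18) by induction. The same induction shows that the constructed points are $O(L\ln L)$. ∎

### H. The Proof of Lemma 5

*Part (a).* Take a $\Lambda$-feasible pair with $|S|\le K$ and $\gamma\le\Gamma$. We may assume $\Lambda\ge16\sqrt\Gamma$, since otherwise the claim is trivial. Let $n$ be the largest index with $\ln_n\Lambda\ge16\sqrt\Gamma$. Then

$$\log^*\Lambda\le n+1+\log^*(16\sqrt\Gamma). \tag{19}$$

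Set $\Lambda_0=\Lambda$ and $\Lambda_{i+1}=(\ln\Lambda_i)/16$. For $i\le n$ we have $\ln_i\Lambda\ge64>2\ln32$, so induction gives $\Lambda_i\ge(\ln_i\Lambda)/32$. Hence, for $i<n$,

$$(\ln\Lambda_i)/8=2\Lambda_{i+1}\ge\sqrt\Gamma .$$

Lemma 6 can therefore be applied $n$ times. It leaves a non-empty set $S'$ of $|S|-2n$ points, with $d_S=d_{S'}$ on $[-\Lambda_n,\Lambda_n]\supset[-1,1]$. Thus $K\ge2n+1$, and (19) gives (a).

*Part (b).* Take any $\Lambda$-feasible pair with $|S|\le K$. If $\gamma>16$, then $\pi/\sqrt\gamma\le1-c/j^2$ for any $c\le1/5$.

Otherwise, apply the preceding argument with $\Gamma=16$. Since $\log^*64=3$, it gives $|S'|\le j+8$. The nearest-point cells of $S'$ divide $[-1,1]$ into at most $j+8$ intervals. An interval of length $l$ contributes at least $l^3/12$ to the integral of $d_{S'}^2$. By convexity,

$$\int_{-1}^1d_S(x)^2\,dx\ge\frac2{3(j+8)^2}.$$

On $[-\Lambda,\Lambda]$ we have

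$$\frac1{D(x)}\ge\frac1{\gamma+x^2}+\frac{d_S(x)^2}{(\gamma+x^2)^2}.$$

Integrating,

$$1\ge\Phi\ge\frac\pi{\sqrt\gamma}-\frac2\Lambda+\frac2{3\cdot17^2(j+8)^2},$$

which proves (b).

*A construction for (c) and (d).* Fix $H\ge e^{20}$. Now set $\Lambda_0=\Lambda$ and $\Lambda_{k+1}=(\ln\Lambda_k)^3$, stopping at the first index $M$ with $\Lambda_M\le H$. For a finite non-empty set $S_0$, let

$$S=S_0\cup\{\pm\Lambda_1,\dots,\pm\Lambda_M\}.$$

For $k<M$ we have $\ln\Lambda_k>20$, so $\ln\Lambda_{k+1}\le\frac12\ln\Lambda_k$. Applying (17) on each interval $[\Lambda_{k+1},\Lambda_k]$ and its mirror image gives

$$\Phi(S,1,\Lambda)\le\Phi(S_0,1,H)+\sum_{k<M}\frac2{(\ln\Lambda_k)^2}\le\Phi(S_0,1,H)+\frac3{(\ln H)^2}. \tag{20}$$

To bound $M$, put $z=H^{1/3}/4\ge64$, and let $k^*$ be the first index with $\ln_{k^*}\Lambda\le z$. For $x\ge64$ we have $\ln(64x^3)\le4\ln x$. Induction therefore gives $\Lambda_k\le(4\ln_k\Lambda)^3$ for $k\le\min(k^*,M)$. It follows that

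$$M\le k^*\le\max\{0,\ \log^*\Lambda-\log^*z+1\}. \tag{21}$$

*Part (c).* Take $S_0=\{0\}$, so that $\Phi(S_0,1,H)=2H$. Choose $H$ so large that $2\log^*z\ge i+3$. By (21), $|S|\le2M+1\le2\log^*\Lambda-i$ for large $\Lambda$. By (20), rescaling by $2H+1$ gives a $\Lambda$-feasible pair with $\gamma=(2H+1)^2$.

*Part (d).* Take $H=e^n$ and $S_0=\{\pm s_1,\dots,\pm s_n\}$, where $s_k=(n/k)^3-1$. For $1\le k<n$, the interval $[s_{k+1},s_k]$ has length at most $3n^3/k^4$. On it, the function $D$ of the pair $(S_0,1)$ satisfies

$$1+x^2\ge D(x)\ge1+s_{k+1}^2\ge\frac{(n/k)^6}{128}.$$

Hence

$$\int_{s_{k+1}}^{s_k}\Big(\frac1{D(x)}-\frac1{1+x^2}\Big)dx=\int_{s_{k+1}}^{s_k}\frac{d_{S_0}(x)^2}{D(x)(1+x^2)}\,dx\le\frac{27\cdot128^2}{n^3}.$$

These intervals cover $[0,s_1]$. By (17), the remaining interval $[s_1,e^n]$ contributes at most $n/(n^3-1)$. By symmetry, $\Phi(S_0,1,H)\le\pi+O(n^{-2})$.

Now (20) gives $\Phi(S,1,\Lambda)\le\pi+C/n^2$, and (21) gives $|S|\le2\log^*\Lambda+2n$. Rescaling by $\pi+C/n^2$ proves (d).

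In both constructions, the largest added point before rescaling is $\Lambda_1=(\ln\Lambda)^3$, which gives the last assertion of the lemma. ∎
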